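\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Stability of Markov regenerative switched linear systems\\ for moments of any positive order and unbounded cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we characterize exponential $p$th mean stability of Markov regenerative switched linear systems for every real $p>0$, without assuming positivity or bounded times between regenerations. A system is stable if and only if its $p$th moment on the event that the first cycle is still running decays exponentially, and some member of an explicit sequence of matrices is Schur stable. If the transition matrix of a cycle has a finite $p$th moment, the spectral radii of these matrices converge from above, at a polynomial rate, to the growth rate per cycle. We also show that, in dimension at least two and unless $p$ is an even integer, no fixed finite list of one-cycle averages decides stability for all systems. The number of averages needed grows at least as a power of the inverse stability margin.
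\end{abstract}

\section{Introduction}

The mean stability of a randomly switched linear system can often be read off from a single matrix. This is classical for Markov jump linear systems, and it extends to semi-Markov switching (Antunes et al.\ 2013, Ogura and Martin 2014) and to regenerative switching (Ogura and Martin 2015). Ogura and Preciado (2016) unified these cases by allowing a Markov regenerative switching signal. They proved that exponential $m$th mean stability is equivalent to the Schur stability of one matrix, provided that $m$ is an even integer (or an integer, if the system is positive) and that the times between regenerations are bounded.

However, these assumptions exclude the first moment of a general system, all fractional moments, and cycles of unbounded length. Unbounded cycles have been treated by renewal equations for semi-Markov signals and even moments (Antunes et al.\ 2013), and for scalar systems with renewal impulses and any $p>0$ (Liu et al.\ 2026). General orders have been studied mainly for products of independent matrices, where the growth rate is known as the $p$-radius. It can be approximated through convex bodies (Protasov 1997), or through bounds that use all products of a given length (Jungers and Protasov 2011, Morris 2016). Kronecker weights give lower bounds (Ogura et al.\ 2016, Mei and Ogura 2018), and a fast method exists for dominated matrices (Morris 2019). The $p$-radius is also the spectral radius of a transfer operator on projective space (see Guivarc'h and Le Page 2016), and Vanneste (2010) discretized this operator numerically. Morris (2019, Section 3.4) observed that a convergence proof for such a discretization did not seem to have been attempted.

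In this paper, we remove both assumptions from the theorem of Ogura and Preciado. The bound on the cycles is replaced by a condition that is necessary for stability. The single matrix is replaced by an explicit sequence $\cA_d$ of matrices of size $O(d^{n-1})$, where $n$ is the state dimension. Schur stability of any one of them then proves stability, and every stable system is detected. When the cycle has a finite $p$th moment, we bound the error in the growth rate by a power of $1/d$, with a constant that depends only on $p$, the dimensions and that moment. For irreducible systems the error is $O(d^{-\min(p,2)})$. For irreducible and proximal systems, a modified sequence attains $O(d^{-r})$ for every $r<p$. Finally, we prove that for $n\ge2$ and $p$ not an even integer, a matrix of prescribed one-cycle averages needs size at least a constant times $\varepsilon^{-(n-3/2)/p}$ to resolve the stability margin $\varepsilon$. The parity assumption of Ogura and Preciado is thus unavoidable for a single test of this kind covering all systems.

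Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:app} contains applications. Throughout, $n\ge2$ and $p>0$. We write $\norm\cdot$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $E[X;A]$ for the expectation of $X$ on the event $A$. The unit sphere of $\R^n$ is $S$, and $du$ is its uniform probability measure. We put $q=\max(p,1)$ and $c_p=\int_S\abs{u_1}^p\,du$, so that every matrix $G$ satisfies
\begin{equation}\label{eq:avg}
c_p\norm G^p\le\int_S\norm{Gu}^p\,du\le\norm G^p .
\end{equation}
The $d$-lift $x^{[d]}$ is the vector of the $n_d=\binom{n+d-1}{d}$ monomials of degree $d$, weighted by the square roots of the multinomial coefficients. The induced matrix $G^{[d]}$ is defined by $(Gx)^{[d]}=G^{[d]}x^{[d]}$. The letters $C,c$ denote positive constants that may change from line to line.

\section{Stability characterization}\label{sec:main}

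We begin with the class of systems. Regeneration is required jointly of the signal and its embedded Markov renewal process, which is how Ogura and Preciado (2016) use it.

\begin{defn}
Let $\sigma$ be a right-continuous process with finitely many values, let $\theta_k\in\{1,\dots,N\}$, and let $0=\tau_0<\tau_1<\cdots$ be finite random times. Let $P_i$ be their joint law when $\theta_0=i$. We call $\sigma$ \emph{Markov regenerative} if, given $\{\sigma_s\}_{s<\tau_k}$ and $\{(\theta_l,\tau_l)\}_{l\le k}$, the shifted family $(\sigma_{\tau_k+t},\theta_{k+l},\tau_{k+l}-\tau_k)_{t,l\ge0}$ has law $P_{\theta_k}$. The system
\[
\Sigma:\quad dx/dt=A_{\sigma_t}x,\qquad x(0)=x_0\in\R^n,
\]
is \emph{exponentially $p$th mean stable} if there are $C,\beta>0$ with $E_i\norm{x(t)}^p\le Ce^{-\beta t}\norm{x_0}^p$ for all $i,t,x_0$. It is \emph{positive} if $x_0\ge0$ implies $x(t)\ge0$ almost surely.
\end{defn}

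Let $\Phi(t)$ be the transition matrix from $0$ to $t$. Put $\Phi_k=\Phi(\tau_k)$, $F_k=\Phi_{k+1}\Phi_k^{-1}$, $F=F_0$, and
\[
a_k=\max_iE_i\norm{\Phi_k}^p .
\]
Regeneration gives $a_{k+l}\le a_ka_l$. If $a_1<\infty$, we define the \emph{growth rate per cycle} and the \emph{overshoot} by
\[
\rho_p=\lim_k a_k^{1/k}=\inf_{k\ge1} a_k^{1/k},\qquad \Gamma=\sup_{k\ge0}a_k\rho_p^{-k}\in[1,\infty].
\]
Here $\rho_p\ge\min_iE_i\norm{F^{-1}}^{-p}>0$. Consider the following conditions.
\begin{itemize}
\item[(A1)] $p=m$ is an integer, and either $m$ is even or $\Sigma$ is positive.
\item[(A2)] $\tau_1$ is almost surely bounded by a constant.
\item[(A3)] There are $C,\beta>0$ such that $E_i[\norm{\Phi(t)}^p;\tau_1>t]\le Ce^{-\beta t}$ for all $i$ and $t\ge0$.
\end{itemize}
Ogura and Preciado (2016) proved that, under (A1) and (A2), stability is equivalent to the Schur stability of the matrix $\cA$ with blocks $\cA_{ij}=E_j[F^{[m]};\theta_1=i]$. Condition (A3) involves only the first cycle and follows from (A2).

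To dispense with (A1), we extend the induced matrix to real orders.

\begin{defn}
Let $d\ge2$ be even and let $\kappa$ be an even polynomial of degree at most $d$. Let $W_\kappa$ be the unique $n_d\times n_d$ matrix with $\kappa(u^\top v)=(u^{[d]})^\top W_\kappa v^{[d]}$ for $u,v\in S$. For invertible $G$, define
\[
G^{[p,\kappa]}=\Big(\int_S\norm{Gu}^{p-d}(Gu)^{[d]}(u^{[d]})^\top du\Big)W_\kappa .
\]
If $a_1<\infty$, let $\cA[\kappa]$ be the $Nn_d\times Nn_d$ matrix with $(i,j)$-block $E_j[F^{[p,\kappa]};\theta_1=i]$.
\end{defn}

The matrix $W_\kappa$ exists because $(u^\top v)^{2j}\norm u^{d-2j}\norm v^{d-2j}$ is a form of degree $d$ in each variable. We use a kernel of Jackson type (cf.\ Newman and Shapiro 1964). With $\ell=1+\lfloor d/(2n)\rfloor$, let $\kappa_d(\cos\vartheta)$ be the multiple of $(\sin\ell\vartheta/\sin\vartheta)^{2n}$ for which $\int_S\kappa_d(u_1)\,du=1$. Set
\[
h_d^2=\int_S(1-u_1^2)\kappa_d(u_1)\,du,\qquad
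\delta_d=\frac{2+p^2}{c_p}\,h_d^{\min(p,2)},\qquad
\cA_d=\cA[\kappa_d+\delta_d].
\]
We will see that $\delta_d=O(d^{-\min(p,2)})$.

\begin{defn}
We call $\Sigma$ \emph{irreducible} if all subspaces $U_1,\dots,U_N$ of $\R^n$ satisfying $FU_i\subset U_{\theta_1}$ $P_i$-almost surely, for each $i$, are either all $\{0\}$ or all $\R^n$. Let $\chi(G)$ be the ratio of the second singular value of $G\neq0$ to the first. We call $\Sigma$ \emph{proximal} if for each $\eta>0$ there are $i,k$ with $P_i(\chi(\Phi_k)<\eta)>0$.
\end{defn}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $p>0$ and let $\Sigma$ be any Markov regenerative switched linear system. The following are equivalent:
\begin{enumerate}
\item $\Sigma$ is exponentially $p$th mean stable;
\item (A3) holds and $\cA_d$ is Schur stable for some even $d$;
\item (A3) holds and $\cA_d$ is Schur stable for all sufficiently large even $d$.
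\end{enumerate}
Under (A1), they are also equivalent to (A3) together with the Schur stability of $\cA$. Moreover, if $a_1<\infty$, which (A3) implies, then
\begin{equation}\label{eq:uniform}
0\le\rho(\cA_d)-\rho_p\le C\,a_1\,\delta_d^{1/(qNn)}
\end{equation}
with $C$ depending only on $n,N,p$, and
\begin{equation}\label{eq:linear}
\rho(\cA_d)\le(1+2\Gamma\delta_d)\rho_p .
\end{equation}
If $a_1<\infty$ and $\Sigma$ is irreducible, then $\Gamma<\infty$.
\end{thm}

Thus, given $\varepsilon$ and a bound on $a_1$, one degree $d$ that is polynomial in $1/\varepsilon$ classifies every system satisfying (A3) and $\abs{\rho_p-1}\ge\varepsilon$.

For $p>2$, a kernel that changes sign gives a faster rate. Let $\Pi_\kappa$ be the operator $V\mapsto\int_SV(u)\kappa(u^\top\cdot)\,du$ on even functions on $S$, and write $\Pi_d=\Pi_{\kappa_d}$. For even $d\ge4$, put $d'=2\lfloor d/(2\log d)\rfloor$, $b=\lfloor p\rfloor+1$, and
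\[
\tilde\Pi_d=I-(I-\Pi_d)(I-\Pi_{d'})^b .
\]
This is a polynomial in $\Pi_d,\Pi_{d'}$ without constant term. Hence $\tilde\Pi_d=\Pi_{\tilde\kappa_d}$ for an even polynomial $\tilde\kappa_d$ of degree at most $d$.

\begin{thm}\label{thm:fast}
If $a_1<\infty$ and $\Sigma$ is irreducible and proximal, then $\abs{\rho(\cA[\tilde\kappa_d])-\rho_p}=O(d^{-r})$ for every $r<p$. The implied constant depends on $\Sigma$, $p$ and $r$.
\end{thm}

The last theorem limits every test that is built from finitely many prescribed one-cycle averages.

\begin{thm}\label{thm:lower}
Suppose that $p$ is not an even integer, and let
\[
\zeta=\max\Big\{\frac{2n-3}{p},\ \frac{2n-2}{p+1/2}\Big\}.
\]
There are $c,\Gamma_0>0$, depending only on $n$ and $p$, with the following property. For any $M\ge1$ and any real Borel functions $f_1,\dots,f_M$, there are systems $\Sigma_-,\Sigma_+$ with $N=3$, $\tau_k=k$ and $a_1,\Gamma\le\Gamma_0$ such that all the averages $E_if_l(\theta_0,\theta_1,F)$ are finite and agree for the two systems, while
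\[
\rho_p(\Sigma_-)\le1-cM^{-1/\zeta},\qquad \rho_p(\Sigma_+)\ge1+cM^{-1/\zeta}.
\]
In particular, $\Sigma_-$ is exponentially $p$th mean stable and $\Sigma_+$ is not.
\end{thm}

A matrix of such averages that resolves the margin $\varepsilon$ on this class must therefore have size at least $c\varepsilon^{-\zeta/2}\ge c\varepsilon^{-(n-3/2)/p}$. For $p<2$, inequality \eqref{eq:linear} shows that size $O(\varepsilon^{-(n-1)/p})$ suffices on the same class.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has two parts. Proposition~\ref{prop:disc} reduces stability to (A3) and $\rho_p<1$. Proposition~\ref{prop:comp} and Lemma~\ref{lem:growth} then compare $\rho_p$ with $\rho(\cA_d)$.

\begin{prop}\label{prop:disc}
(A3) implies $a_1<\infty$. The system $\Sigma$ is exponentially $p$th mean stable if and only if (A3) holds and $\rho_p<1$.
\end{prop}

\begin{proof}
Let $a$ be the largest norm of a mode matrix, so that $\norm{\Phi(t)}\le e^a\norm{\Phi(l)}$ for $l\le t\le l+1$. Also $\tau_k\to\infty$ almost surely, because $E_ie^{-\tau_k}\le(\max_jE_je^{-\tau_1})^k$.

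Assume (A3), and put $a_k(\gamma)=\max_iE_i[e^{\gamma\tau_k}\norm{\Phi_k}^p]$. For $0\le\gamma<\beta$,
\[
e^{\gamma\tau_1}\norm F^p\le e^{\gamma+pa}\sum_{l\ge0}e^{\gamma l}\norm{\Phi(l)}^p1_{\{\tau_1>l\}},
\]
and the right side is integrable. So the submultiplicative sequence $a_k(\gamma)$ is finite. If $\rho_p<1$, choose $k_0$ with $a_{k_0}<1$. By dominated convergence, $a_{k_0}(\gamma)<1$ for some $\gamma\in(0,\beta)$, and hence $\sum_ka_k(\gamma)<\infty$. Splitting according to the cycle that contains $t$ and applying (A3) to that cycle, we obtain
\[
E_i\norm{\Phi(t)}^p\le C\sum_kE_i\big[\norm{\Phi_k}^pe^{-\gamma(t-\tau_k)};\tau_k\le t\big]\le Ce^{-\gamma t}\sum_ka_k(\gamma).
\]

Conversely, stability and \eqref{eq:avg} give $E_i\norm{\Phi(t)}^p\le Ce^{-\beta t}$, which implies (A3). The sum $\sum_l\norm{\Phi(l)}^p$ is then integrable. Hence $\Phi(t)\to0$ almost surely, and $\sup_t\norm{\Phi(t)}^p$ is integrable. Dominated convergence gives $a_k\to0$, so $\rho_p<1$.
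\end{proof}

From now on, assume $a_1<\infty$. Let $\cH$ be the space of tuples $V=(V_1,\dots,V_N)$ of continuous even functions on $\R^n$ that are homogeneous of degree $p$, with norm $\norm V=\max_i\max_S\abs{V_i}$. We identify such functions with their restrictions to $S$, and let $\Pi_\kappa$ act on each component. Let $\one$ have all components equal to $\norm x^p$. The transfer operator
\[
(\cL V)_i(x)=E_iV_{\theta_1}(Fx)
\]
preserves the pointwise order, and $(\cL^kV)_i(x)=E_iV_{\theta_k}(\Phi_kx)$. By \eqref{eq:avg},
\[
c_pa_k\le\norm{\cL^k\one}=\norm{\cL^k}\le a_k .
\]

Let $\cK\subset\cH$ be the cone of tuples of the form $V_i(x)=\int_S\abs{y^\top x}^p\,d\mu_i(y)$, with finite nonnegative measures $\mu_i$. It contains $\one$, and $\cL\cK\subset\cK$ because $y^\top Fx=(F^\top y)^\top x$. Since $\int_SV_i=c_p\mu_i(S)$, weak compactness of measures shows that $\cK$ is closed and that its bounded subsets are relatively compact.

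Let $\cP_d\subset\cH$ consist of the tuples $V_i(x)=\norm x^{p-d}v_i^\top x^{[d]}$. On $S$, their components are the even polynomials of degree at most $d$. For such a tuple and $x\in S$,
\[
(\Pi_\kappa\cL V)_j(x)=\sum_iv_i^\top E_j[F^{[p,\kappa]};\theta_1=i]\,x^{[d]} .
\]
Thus $\Pi_\kappa\cL$ has range in $\cP_d$ and acts there as $\cA[\kappa]^\top$. Consequently,
\begin{equation}\label{eq:rep}
\rho(\cA[\kappa])=\rho(\Pi_\kappa\cL).
\end{equation}

\begin{lem}\label{lem:kernel}
We have $h_d=O(1/d)$. The operator $\Pi^+=\Pi_{\kappa_d+\delta_d}$ preserves order, and
\[
V\le\Pi^+V\le V+2\delta_d\norm V\one\qquad(V\in\cK).
\]
\end{lem}

\begin{proof}
On $(0,\pi/2]$, the function $\abs{\sin\ell\vartheta/\sin\vartheta}$ is at most $\min(\ell,\pi/(2\vartheta))$, and it is at least $2\ell/\pi$ for $\vartheta\le\pi/(2\ell)$. Its $2n$th power therefore has integral at least $c\ell^{n+1}$ against $\sin^{n-2}\vartheta$, and at most $C\ell^{n-1}$ against $\sin^n\vartheta$. Hence $h_d\le C/\ell$.

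Fix $x,y\in S$. Write $u=tx+sw$, where $w\perp x$ is a unit vector and $s=\sqrt{1-t^2}$. The weight $\kappa_d(t)$ is unchanged by $w\mapsto-w$. Put $v=t\,y^\top x$ and $v'=s\,y^\top w$, so that $\abs v+\abs{v'}\le1$, and let
\[
\Delta=\tfrac12\big(\abs{v+v'}^p+\abs{v-v'}^p\big)-\abs v^p .
\]
For $p\le1$, subadditivity gives $\abs\Delta\le s^p$. For $1\le p\le2$, convexity of $\abs\cdot^p$ and concavity of $(\cdot)^{p/2}$ give $0\le\Delta\le s^p$. For $p\ge2$, Taylor's formula gives $0\le\Delta\le p^2s^2/2$. Moreover,
\[
0\le\abs{y^\top x}^p-\abs v^p\le1-\abs t^p\le\max(1,p/2)s^2 .
\]
By Jensen's inequality, $\Pi_d$ therefore changes the function $\abs{y^\top\cdot}^p$ by at most $(2+p^2)h_d^{\min(p,2)}$ on $S$. Integration against $\mu_i$ gives $\abs{\Pi_dV_i-V_i}\le\delta_d\int_SV_i$. Since $\Pi^+V_i=\Pi_dV_i+\delta_d\int_SV_i$, the lemma follows.
\end{proof}

\begin{prop}\label{prop:comp}
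We have $\rho(\cA_d)\ge\rho_p$. If $\lambda>\rho_p$ and $2\delta_d\sum_{k\ge1}a_k\lambda^{-k}\le1$, then $\rho(\cA_d)\le\lambda$.
\end{prop}

\begin{proof}
Since $\cL^k\one\in\cK$, Lemma~\ref{lem:kernel} and induction give $(\Pi^+\cL)^k\one\ge\cL^k\one$. With \eqref{eq:rep}, this proves the first claim. For the second, put
\begin{equation}\label{eq:R}
R=\sum_{k\ge0}\lambda^{-k}\cL^k\one,\qquad\text{so that}\qquad R-\one\in\cK,\quad\cL R=\lambda(R-\one).
\end{equation}
Then $\Pi^+\cL R\le\lambda(R-\one+2\delta_d\norm{R-\one}\one)\le\lambda R$. Hence $0\le(\Pi^+\cL)^k\one\le\lambda^kR$ for all $k$, and $\rho(\Pi^+\cL)\le\lambda$.
\end{proof}

To use this proposition we need bounds on $a_k$. The next lemma adapts to moments and to Markov dependence the argument of Colbrook and Stepaniants (2026, Proposition 2.7) for the joint spectral radius. The device of capping the ratios between scales is theirs.

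\begin{lem}\label{lem:growth}
There is $C=C(n,N,p)$ such that $a_k\le C\varepsilon^{-q(Nn-1)}(\rho_p+\varepsilon a_1)^k$ for all $k\ge0$ and $0<\varepsilon\le1$.
\end{lem}

\begin{proof}
The claim concerns only the sequence $(\theta_k,F_k)$, so we may rescale $F$ to have $a_1=1$. For a matrix $X$ that is a function of $(\theta_0,\theta_1,F)$, let $X_k$ be the same function of $(\theta_k,\theta_{k+1},F_k)$, and put
\[
\abs X_k=\max_i\big(E_i\norm{X_{k-1}\cdots X_0}^p\big)^{1/q}.
\]
The functional $(E\norm\cdot^p)^{1/q}$ is subadditive. Expand a product of factors $X+(Y-X)$, and apply regeneration to the consecutive groups of factors in each term. This gives
\begin{equation}\label{eq:pert}
\abs X_k\le K\mu^k\ \text{ for all }k\ge0\quad\Longrightarrow\quad\abs Y_k\le K\big(\mu+K\abs{Y-X}_1\big)^k .
\end{equation}

Take $R$ from \eqref{eq:R} with $\lambda=\rho_p+\varepsilon\le2$. Each $R_i^{1/q}$ is subadditive. By Carath\'eodory's theorem, $R_i\le(n+1)^q$ on the convex hull of $\{R_i\le1\}$. John's theorem then gives positive definite matrices $D_i$ with
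\[
\norm{D_ix}^p\le R_i(x)\le C\norm{D_ix}^p .
\]
An orthogonal change of coordinates for each $i$ leaves $a_k$ unchanged and makes $D_i$ diagonal. Since $\cL R\le\lambda R$, the matrix $X=D_{\theta_1}FD_{\theta_0}^{-1}$ satisfies $\abs X_k\le C\lambda^{k/q}$.

List the diagonal entries of all the $D_i$ as $r_1\le\dots\le r_{Nn}$, and put $s=\varepsilon^{-q/p}$. Divide the list into clusters by cutting wherever $r_{l+1}/r_l>s$. Define $r'_1=1$ and $r'_{l+1}/r'_l=\min(r_{l+1}/r_l,s)$. Let $D'_i$ be $D_i$ with each $r_l$ replaced by $r'_l$, and put $Y=D'_{\theta_1}F(D'_{\theta_0})^{-1}$.

Every row and every column of $X$ and $Y$ belongs to a cluster. Form $X^\circ$ and $Y^\circ$ by setting to zero the entries whose row lies in a lower cluster than their column. In modulus, each such entry was at most $1/s$ times the corresponding entry of $F$. Hence $\abs{X-X^\circ}_1$ and $\abs{Y-Y^\circ}_1$ are at most $C\varepsilon$.

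The product $X^\circ_{k-1}\cdots X^\circ_0$ also vanishes wherever the row lies in a lower cluster than the column. The ratio $r'_l/r_l$ is constant on each cluster and decreases from one cluster to the next. So every entry of $Y^\circ_{k-1}\cdots Y^\circ_0$ is the corresponding entry of this product times a number in $(0,1]$, and $\abs{Y^\circ}_k\le C\abs{X^\circ}_k$. Two applications of \eqref{eq:pert} now give $\abs Y_k\le C(\lambda^{1/q}+C\varepsilon)^k$. Therefore
\[
a_k\le s^{p(Nn-1)}\abs Y_k^q\le C\varepsilon^{-q(Nn-1)}(\rho_p+C\varepsilon)^k .
\]
Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof.
\end{proof}

For irreducible systems there is an analogue of the extremal $L_p$-norm of Protasov (2008).

\begin{lem}\label{lem:eig}
If $\Sigma$ is irreducible, there is $V^*\in\cK$ with $\cL V^*=\rho_pV^*$ and $V^*\ge c\one$. Consequently $\Gamma<\infty$.
\end{lem}

\begin{proof}
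In \eqref{eq:R}, we have $\sum_i\int_SR_i\ge c_p\sum_k(\rho_p/\lambda)^k$, so $\norm R\to\infty$ as $\lambda\downarrow\rho_p$. A limit point $V^*\in\cK$ of $R/\norm R$ has norm one and satisfies $\cL V^*=\rho_pV^*$. The sets $U_i=\{V_i^*=0\}$ are subspaces, and the eigenvalue equation gives $FU_i\subset U_{\theta_1}$ $P_i$-almost surely. They are not all $\R^n$, so they are all $\{0\}$. Thus $V^*\ge c\one$, and $c_pa_k\le\norm{\cL^k\one}\le\rho_p^k/c$.
\end{proof}

We now prove Theorem~\ref{thm:main}. If $\Gamma<\infty$, Proposition~\ref{prop:comp} applies with $\lambda=(1+2\Gamma\delta_d)\rho_p$ and gives \eqref{eq:linear}. For $\lambda=\rho_p+2\varepsilon a_1$, Lemma~\ref{lem:growth} gives $\sum_{k\ge1}a_k\lambda^{-k}\le C_1\varepsilon^{-qNn}$ with $C_1=C_1(n,N,p)$. The choice $\varepsilon=(2C_1\delta_d)^{1/(qNn)}$ proves \eqref{eq:uniform} if this number is at most one. Otherwise $\delta_d$ is bounded below, and \eqref{eq:uniform} follows from $\rho(\cA_d)\le(1+\delta_d)a_1\le Ca_1$. Since $\delta_d\to0$, Proposition~\ref{prop:disc} and \eqref{eq:uniform} give the equivalence of the three statements.

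Finally, assume (A1). The blocks of $\cA^k$ are $E_j[\Phi_k^{[m]};\theta_k=i]$, so $\norm{\cA^k}\le Ca_k$. The function $(x_1+\dots+x_n)^m$ is linear in $x^{[m]}$, and so is $\norm x^m$ when $m$ is even. Apply the former in the positive case, and the latter in the even case, to the columns of $\Phi_k$. This gives $a_k\le C\norm{\cA^k}$. Hence $\rho(\cA)=\rho_m$, and the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}

Because $\tilde\Pi_d$ need not preserve order, we replace the comparison argument by spectral perturbation theory, in the manner of Keller and Liverani (1999). Steps 1 and 2 adapt standard ideas on random matrix products (see Guivarc'h and Le Page 2016). Fix $0<\alpha<\min(1,p)/2$. In this subsection, functions may be complex, and constants may depend on $\Sigma$ and $\alpha$.

\emph{Step 1: contraction in the mean.} Let $\varphi(G)=\norm G^p\chi(G)^\alpha=\norm G^{p-2\alpha}\norm{\wedge^2G}^\alpha$. This function is submultiplicative. We claim that
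\begin{equation}\label{eq:contr}
\rho_p^{-k}E_i\varphi(\Phi_k)\to0\qquad\text{for each }i.
\end{equation}

Fix $\eta\in(0,1)$, a state $j$, and a matrix $\Psi$ of norm one. By proximality, there are a state $i'$ and matrices $G_l$, each in the support of some $\Phi_k$ under $P_{i'}$, such that $G_l/\norm{G_l}$ converges to a rank-one matrix $vw^\top$. For each state $j'$, let $U_{j'}$ be the span of the columns of all $H\Psi$, where $H$ lies in the support of some $\Phi_k$, $k\ge0$, on $\{\theta_k=j'\}$ under $P_j$. These subspaces form a nonzero invariant family, so $U_{i'}=\R^n$. Hence $w^\top H\Psi\ne0$ for some $H$ leading from $j$ to $i'$, and then $\chi(G_lH\Psi)\to0$. It follows that
\[
g_k(j,\Psi)=\rho_p^{-k}E_j\big[\norm{\Phi_k\Psi}^p;\chi(\Phi_k\Psi)<\eta\big]
\]
is positive for some $k$. By Fatou's lemma, $g_k$ is lower semicontinuous in $\Psi$. Compactness gives $k_0$ such that $\max_{k\le k_0}g_k$ is bounded below by a positive constant.

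The sequence $m_k=\rho_p^{-k}\int_SV^*_{\theta_k}(\Phi_ku)\,du$ is a martingale. By Lemma~\ref{lem:eig} and \eqref{eq:avg}, it is comparable to $\rho_p^{-k}\norm{\Phi_k}^p$. Let $T=\min\{k:\chi(\Phi_k)<\eta\}$. Conditioning at time $l$ and taking $\Psi=\Phi_l/\norm{\Phi_l}$, we get
\[
E_i[m_{l+k_0};T>l+k_0]\le(1-c_\eta)E_i[m_l;T>l]
\]
for some $c_\eta>0$. So $\rho_p^{-k}E_i[\varphi(\Phi_k);T>k]\to0$. On the other hand,
\[
\rho_p^{-k}E_i[\varphi(\Phi_k);T\le k]\le\eta^\alpha\rho_p^{-k}\sum_{l\le k}a_{k-l}E_i[\norm{\Phi_l}^p;T=l]\le C\Gamma\eta^\alpha E_i[m_k;T\le k]\le C\eta^\alpha,
\]
with $C$ independent of $\eta$. This proves \eqref{eq:contr}. We may therefore fix $s\ge1$ and $0<\gamma<\rho_p$ with $\max_iE_i\varphi(\Phi_s)\le\gamma^s$.

\emph{Step 2: a uniform Lasota--Yorke inequality.} For vectors $x,y$ and a bivector $\xi$, define the continuous functions
\[
\omega_i(x,y,\xi)=\sum_{l<s}\gamma^{-l}E_i\Big[(\norm{\Phi_lx}\norm{\Phi_ly})^{p/2-\alpha}\norm{(\wedge^2\Phi_l)\xi}^\alpha\Big],\qquad w_i(x,y)=\omega_i(x,y,x\wedge y).
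\]
Then $w_i$ is homogeneous of degree $p/2$ in each variable, and it is comparable to $\norm{x\wedge y}^\alpha$ on $S\times S$. By the choice of $s$, shifting the index of summation gives $E_iw_{\theta_1}(Fx,Fy)\le\gamma w_i(x,y)$. Let $\cH^\alpha$ be the H\"older space with norm $\norm V_\alpha=\norm V+[V]$, where
\[
[V]=\max_i\sup_{x,y\in S,\ x\ne\pm y}\frac{\abs{V_i(x)-V_i(y)}}{w_i(x,y)} .
\]
Take $x,y\in S$ with $x\neq y$ and $x^\top y\ge0$, so that $\norm{x-y}\le\sqrt2\norm{x\wedge y}$. The number $(\norm{Fx}\norm{Fy})^{p/2}$ lies between $\norm{Fx}^p$ and $\norm{Fy}^p$. Hence
\[
\abs{V_j(Fx)-V_j(Fy)}\le[V]\,w_j(Fx,Fy)+\big|\norm{Fx}^p-\norm{Fy}^p\big|\,\norm V .
\]
The last term is at most $C\norm F^p\norm{x\wedge y}^\alpha\norm V$. Thus $[\cL V]\le\gamma[V]+C\norm V$.

We turn to the kernel. Bernstein's inequality on great circles and $h_d=O(1/d)$ give
\begin{equation}\label{eq:bern}
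\norm W_\alpha\le Cl^\alpha\norm W,\qquad\norm{(I-\Pi_d)W}\le C(l/d)\norm W\qquad(W\in\cP_l).
\end{equation}
We have $\tilde\Pi_d-\Pi_d=(I-\Pi_d)\big(I-(I-\Pi_{d'})^b\big)$, and the second factor is uniformly bounded with range in $\cP_{d'}$. Therefore
\[
\int_S\abs{\tilde\kappa_d(u_1)-\kappa_d(u_1)}\,du=\norm{\tilde\Pi_d-\Pi_d}\le Cd'/d\to0 .
\]
So the measure $\abs{\tilde\kappa_d(u^\top x)}\,du$ has mass $1+o(1)$ and concentrates at $\pm x$. In particular, $\norm{\tilde\Pi_dV-V}\le o(1)\norm V_\alpha$.

Let $\Theta$ be the rotation in the plane of $x,y$ that takes $x$ to $y$, so $\norm{\Theta-I}=\norm{x-y}$. Then
\[
\tilde\Pi_dV_i(x)-\tilde\Pi_dV_i(y)=\int_S\big(V_i(u)-V_i(\Theta u)\big)\tilde\kappa_d(u^\top x)\,du .
\]
The bivector $\xi(u)=u\wedge(\Theta-I)u/\norm{x\wedge y}$ satisfies $\norm{\xi(u)}\le\sqrt2$ and $\norm{\xi(u)-\xi(x)}\le3\norm{u-x}$. Also
\[
\frac{w_i(u,\Theta u)}{w_i(x,y)}=\frac{\omega_i(u,\Theta u,\xi(u))}{\omega_i(x,y,\xi(x))},
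\]
and the denominator on the right is at least one. By uniform continuity, this ratio is bounded and tends to one as $u\to\pm x$, uniformly in $x,y$. Hence $[\tilde\Pi_dV]\le(1+o(1))[V]$.

Fix $\gamma'\in(\gamma,\rho_p)$ and put $\cL_d=\tilde\Pi_d\cL$. Iterating these estimates, we find constants $C$ and $M_0>\rho_p$ such that $P=\cL$ and $P=\cL_d$, for all large $d$, satisfy
\begin{equation}\label{eq:LY}
\norm{P^kV}\le CM_0^k\norm V,\qquad\norm{P^kV}_\alpha\le C\gamma'^k\norm V_\alpha+CM_0^k\norm V .
\end{equation}
Moreover, $\sup_{\norm V_\alpha\le1}\norm{(\cL_d-\cL)V}\to0$, and the unit ball of $\cH^\alpha$ is relatively compact in $\cH$. Under exactly these hypotheses, Hennion (1993) and Keller and Liverani (1999, Theorem 1 and Corollary 1) give the following facts on $\cH^\alpha$.
\begin{itemize}
\item In $\abs z>\gamma'$, the spectrum of each operator consists of isolated eigenvalues of finite multiplicity.
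\item For $\gamma''>\gamma'$ and $\eta>0$, the resolvents $(z-\cL_d)^{-1}$ exist and are uniformly bounded, for large $d$, on the set where $\abs z\ge\gamma''$ and $\operatorname{dist}(z,\operatorname{spec}\cL)\ge\eta$.
\item For a small circle around an eigenvalue of $\cL$ in $\abs z>\gamma'$, the spectral projections of $\cL_d$ and $\cL$ have the same rank for large $d$.
\end{itemize}

\emph{Step 3: regularity of the eigenfunctions.} Since $\norm{\cL^k}\le\Gamma\rho_p^k$, all eigenvalues of $\cL$ have modulus at most $\rho_p$, and those of modulus $\rho_p$ are semisimple. They are finite in number, and $\rho_p$ is one of them because $V^*\in\cH^\alpha$. For such an eigenvalue $\mu$, the spectral projection is
\[
\cQ=\lim_{K\to\infty}K^{-1}\sum_{k<K}\mu^{-k}\cL^k .
\]
It has finite rank and is bounded in $\norm\cdot$. As $\bigcup_j\cP_j$ is dense in $\cH$, every eigenfunction for $\mu$ equals $\cQ W$ for some $W\in\bigcup_j\cP_j$.

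Each $W_i$ is smooth away from the origin and homogeneous of degree $p$. On a cube, its derivatives of order $\lceil p\rceil-1$ are thus H\"older continuous with exponent $p-\lceil p\rceil+1$. By Jackson's theorem in several variables (Timan 1963), for each even $l$ there is an even polynomial $f_i$ of degree at most $l$ with $\abs{W_i-f_i}\le Cl^{-p}$ on the unit ball. On $S$, the function $(\cL^kW)_i$ is then within $Ca_kl^{-p}$ of the polynomial $E_i[\norm{\Phi_k}^pf_{\theta_k}(\Phi_kx/\norm{\Phi_k})]$. Averaging over $k$ gives $\operatorname{dist}(\cQ W,\cP_l)\le C\Gamma l^{-p}$.

Every eigenfunction $V$ for $\mu$ is therefore a sum $\sum_{j\ge1}V^{(j)}$ with $V^{(j)}\in\cP_{2^j}$ and $\norm{V^{(j)}}\le C2^{-jp}$. The operators $\Pi_\kappa$ preserve every $\cP_l$ by the Funk--Hecke formula. From \eqref{eq:bern} and $b>p$, we obtain
\begin{equation}\label{eq:resid}
\norm{(\cL_d-\mu)V}_\alpha=\rho_p\norm{(\tilde\Pi_d-I)V}_\alpha\le C\sum_j2^{j(\alpha-p)}\min(1,2^j/d')^b\le C\varepsilon_d,
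\end{equation}
where $\varepsilon_d=(d')^{\alpha-p}$. Since the eigenspace has finite dimension, this bound is uniform over eigenfunctions with $\norm V_\alpha=1$.

\emph{Step 4: the eigenvalues.} Let $\cQ_d$ be the spectral projection of $\cL_d$ for a small circle around $\mu$. Integrate the identity
\[
(z-\cL_d)^{-1}V=\frac{V+(z-\cL_d)^{-1}(\cL_d-\mu)V}{z-\mu}
\]
over this circle. By \eqref{eq:resid}, we get $\norm{\cQ_dV-V}_\alpha\le C\varepsilon_d\norm V_\alpha$ on the eigenspace. Since the ranks agree, $\cQ_d$ maps the eigenspace onto the range of $\cQ_d$ for large $d$. As $(\cL_d-\mu)\cQ_dV=\cQ_d(\cL_d-\mu)V$, the restriction of $\cL_d-\mu$ to this nonzero range has norm $O(\varepsilon_d)$.

Thus $\cL_d$ has an eigenvalue in each of these circles, and all its eigenvalues there are within $O(\varepsilon_d)$ of the centre. For large $d$, the rest of its spectrum lies in a fixed disc of radius less than $\rho_p$. By \eqref{eq:rep}, $\abs{\rho(\cA[\tilde\kappa_d])-\rho_p}=O((d/\log d)^{\alpha-p})$. Since $\alpha$ can be arbitrarily small, the theorem follows.\qed

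\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection, constants depend only on $n$ and $p$. Let $\Omega$ be the set of invertible matrices of norm one. We first show that the functions $\abs{y^\top Gx}^p$ cannot all be close to a space of small dimension. Nearly orthogonal ridge functions are used for a similar purpose by Siegel and Xu (2021), and the rank estimate is the usual trace argument (see Alon 2009).

\begin{lem}\label{lem:width}
Suppose that $p$ is not an even integer. If $U$ is a space of Borel functions on $\Omega$ of dimension at most $M+1$, then there are $x,y\in S$ with
\[
\inf_{u\in U}\ \sup_{G\in\Omega}\big|\abs{y^\top Gx}^p-u(G)\big|>cM^{-1/\zeta}.
\]
\end{lem}

\begin{proof}
For $z=yx^\top$, put $g_z(G)=\abs{\langle z,G\rangle}^p$, with the Frobenius inner product. Suppose that each $g_z$ is within $\varepsilon$ of some $u_z\in U$ on $\Omega$. Extend the functions of $U$ positively homogeneously with degree $p$, so that $\abs{g_z-u_z}\le\varepsilon\norm G^p$. Let $G$ now have independent standard Gaussian entries.

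For $0<h\le1$, choose at least $ch^{1-n}$ points of $S$ whose pairwise angles have sine at least $h$. Let $Z$ be the set of matrices $yx^\top$ with $x,y$ among these points, so $K=\#Z\ge ch^{2-2n}$. For $z,z'\in Z$, the number $s=s(z,z')=(1-\langle z,z'\rangle^2)^{1/2}$ is at least the sines of both angles $\angle(x,x')$ and $\angle(y,y')$. Hence $s\ge h$ if $z\ne z'$, and for $t\ge1$ at most $Ct^{2n-2}$ elements $z'$ have $s\le th$. It follows that
\begin{equation}\label{eq:sum}
\sum_{z'\ne z}(h/s(z,z'))^{2n-1}\le C .
\end{equation}

Fix an integer $L\ge p+2n$. Since $\abs t^p$ is not a polynomial, there is a smooth compactly supported $\phi$ with $\int\phi^{(L)}(t)\abs t^p\,dt=1$. Let $\gamma_s$ be the centred normal density of variance $s^2$, and put
\[
\psi(t)=\phi^{(L)}(t/h)/\gamma_1(t),\qquad\psi_z=\psi(\langle z,G\rangle).
\]
The function $\psi$ is bounded by $C$ and vanishes for $\abs t>Ch$. Conditioning on $\langle z,G\rangle$ gives
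\[
E[g_z\psi_z]=h^{p+1},\qquad E\psi_z^2\le Ch,\qquad E[\norm G^p\abs{\psi_z}]\le Ch .
\]
For $z\ne z'$ and $g=\abs\cdot^p$ or $g=\psi$, conditioning on $\langle z',G\rangle$ and integrating by parts $L$ times gives
\[
\abs{E[g(\langle z,G\rangle)\psi_{z'}]}=\Big|\int\phi^{(L)}(t/h)\,(g*\gamma_s)(t\langle z,z'\rangle)\,dt\Big|\le Ch^{L+1}\sup\abs{(g*\gamma_s)^{(L)}} .
\]
For $g=\abs\cdot^p$, the supremum is finite because $L>p$, and by scaling it equals $Cs^{p-L}$. For $g=\psi$, it is at most $\norm\psi_{L^1}\sup\abs{\gamma_s^{(L)}}\le Chs^{-L-1}$. Therefore
\[
\abs{E[g_z\psi_{z'}]}\le Ch^{p+1}(h/s)^{L-p},\qquad\abs{E[\psi_z\psi_{z'}]}\le Ch(h/s)^{L+1}.
\]
By \eqref{eq:sum}, the Gram matrix of the $\psi_z$ has norm at most $Ch$. Thus $\sum_{z'}\abs{E[v\psi_{z'}]}^2\le Ch\,Ev^2$ for every square integrable $v$.

The $K\times K$ matrix $B=(E[u_z\psi_{z'}])_{z,z'}$ has rank at most $M+1$. Write $u_z=g_z+(u_z-g_z)$ and use the estimates above. There is $c_0>0$ such that, for $\varepsilon\le c_0h^p$,
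\[
\operatorname{tr}B\ge\tfrac12Kh^{p+1},\qquad\operatorname{tr}(B^\top B)\le CK(h^{2p+2}+h\varepsilon^2).
\]
Since $(\operatorname{tr}B)^2\le\operatorname{rank}B\cdot\operatorname{tr}(B^\top B)$, we obtain
\[
M+1\ge\frac{c\,h^{2-2n}}{1+\varepsilon^2h^{-2p-1}} .
\]
For $\varepsilon\le c_0$, choose $h$ first by $\varepsilon=c_0h^p$ and then by $\varepsilon=c_0h^{p+1/2}$. The two resulting bounds give $M+1\ge c\varepsilon^{-\zeta}$. This fails when $\varepsilon$ is a small enough multiple of $M^{-1/\zeta}$.
\end{proof}

We now construct the two systems. Let $J=\operatorname{diag}(-1,1,\dots,1)$. To $G\in\Omega$ associate the pair $(\theta_1,F)=(2,G)$ if $\det G>0$, and $(\theta_1,F)=(3,JG)$ if $\det G<0$. Let $U$ be spanned by the constants and the functions $G\mapsto f_l(1,\theta_1,F)$. Take $x,y$ from Lemma~\ref{lem:width}, and put $g(G)=\abs{y^\top Gx}^p$ and $\varepsilon=cM^{-1/\zeta}$.

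There is a finitely supported signed measure $\nu$ on $\Omega$, of total variation one, that annihilates $U$ and has $\int g\,d\nu>\varepsilon$. Otherwise the Hahn--Banach theorem, applied in the space of finitely supported measures, would give a function $g'$ with $\abs{g'}\le\varepsilon$ such that $g-g'$ vanishes on the annihilator of $U$. Then $g-g'\in U$, contrary to the lemma. The positive and negative parts $\nu^\pm$ each have mass $1/2$.

Let $\nu_0$ be uniform on a fixed finite subset of $\Omega$ that contains two bases of $\R^{n\times n}$, one with positive and one with negative determinants. The probability measures $\mu_\pm=\nu_0/2+\nu^\pm$ agree on $U$. The numbers $m_\pm=\int g\,d\mu_\pm$ lie in $[c,1]$ and satisfy $m_+-m_->\varepsilon$.

From state $1$, the system $\Sigma_\pm$ draws $G$ from $\mu_\pm$ and takes the associated step $(\theta_1,F)$. From states $2$ and $3$, it returns to state $1$ with $F=B_2$ and $F=B_3J$, respectively. Here $\det B_2>0>\det B_3$, and these two matrices are the same for both systems. Hence all the averages in the theorem agree.

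Each of the finitely many values of $F$ has positive determinant. By the polar decomposition, it is a product of two real matrix exponentials. We realize it in unit time by three phases of equal length: an idle phase labelled by the current state, followed by two constant modes.

It remains to choose $B_2,B_3$. Two steps from state $1$ apply the matrix $H=B_2G$ or $H=B_3G$, according to the sign of $\det G$. Let $H_1,H_2,\dots$ be independent copies of $H$, and put $b_k=E\norm{H_k\cdots H_1}^p$ and $\varrho=\lim b_k^{1/k}$. These definitions make sense for arbitrary $B_2,B_3$.

For a basis $\{G_l\}$ of $\R^{n\times n}$, compactness gives $\sum_l\norm{\Psi G_l\Psi'}^p\ge c\norm\Psi^p\norm{\Psi'}^p$. Since $\mu_\pm\ge\nu_0/2$ and $\norm G=1$, all fixed matrices $\Psi,\Psi'$ satisfy
\[
E\norm{\Psi H\Psi'}^p\ge c\max_{j=2,3}\norm{\Psi B_j}^p\,\norm{\Psi'}^p\ge c\,E\norm{\Psi H}^p\,\norm{\Psi'}^p .
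\]
Thus $cb_kb_l\le b_{k+l}\le b_kb_l$, which implies
\begin{equation}\label{eq:bk}
cb_k\le\varrho^k\le b_k .
\end{equation}
In particular, $\varrho$ is a locally uniform limit of continuous functions of $(B_2,B_3)$, so it is continuous.

At $B_2=B_3=txy^\top$ with $t^p=2/(m_++m_-)$, direct multiplication gives
\[
\varrho(\Sigma_\pm)=t^pm_\pm=1\pm\frac{m_+-m_-}{m_++m_-}\in[c,2].
\]
These values differ from one by more than $\varepsilon/2$. The singular matrix $txy^\top$ is a limit of matrices with either sign of determinant. So we can choose admissible $B_2,B_3$ of norm at most $C$ for which both values of $\varrho$ lie in $[c,3]$ and remain on their respective sides of one, at distance more than $\varepsilon/2$.

Finally, $b_k\le a_{2k}$ and $a_k\le Cb_{\lfloor(k-1)/2\rfloor}$ for $k\ge1$. Hence $\rho_p=\sqrt\varrho$, and \eqref{eq:bk} gives $a_1,\Gamma\le C$. The statements on stability follow from Proposition~\ref{prop:disc}.\qed

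\section{Applications}\label{sec:app}

This section specializes Theorem~\ref{thm:main} to the classes considered by Ogura and Preciado (2016). We abbreviate $G^{[p,\kappa_d+\delta_d]}$ to $G^{[p,d]}$, and write $\mu(A)$ for the largest real part of an eigenvalue of $A$. Adding $(\beta/p)I$ to each mode matrix multiplies $\norm{x(t)}^p$ by $e^{\beta t}$, so the same criteria also test whether the decay rate exceeds a given $\beta$.

\subsection{Regenerative switched linear systems}

Taking $N=1$ gives the following.

\begin{cor}
A regenerative switched linear system is exponentially $p$th mean stable if and only if (A3) holds and $E[F^{[p,d]}]$ is Schur stable for some even $d$.
\end{cor}

Two examples show why both changes to the original test are needed. First, let $n=2$, and let each cycle last one unit of time and use one of the modes $aI\pm\frac\pi2\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ with equal probability. The two values of $F$ are negatives of each other. So $\cA=0$ for every odd $m$, although $\norm{x(t)}=e^{at}\norm{x_0}$. In contrast, $\one$ is a positive eigenfunction of $\Pi^+\cL$, and $\rho(\cA_d)=(1+\delta_d)e^{am}$.

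Second, let a cycle use the zero matrix for a random time with a power tail, and then $-I$ for one unit of time. Here $\rho_p=e^{-p}<1$, but (A3) fails and the system is not exponentially stable.

\subsection{Semi-Markov and Markov jump linear systems}

Suppose that $\sigma_t=\theta_k$ on $[\tau_k,\tau_{k+1})$.

\begin{cor}
A semi-Markov jump linear system is exponentially $p$th mean stable if and only if
\[
p\,\mu(A_j)+\limsup_{t\to\infty}t^{-1}\log P_j(\tau_1>t)<0\qquad(j=1,\dots,N)
\]
and the matrix with blocks $E_j[(e^{A_j\tau_1})^{[p,d]};\theta_1=i]$ is Schur stable for some even $d$.
\end{cor}

\begin{proof}
The expectation in (A3) equals $\norm{e^{A_jt}}^pP_j(\tau_1>t)$, and $t^{-1}\log\norm{e^{A_jt}}\to\mu(A_j)$.
\end{proof}

Consider in particular a Markov jump linear system whose generator $Q$ has no absorbing state. The first condition reads $p\,\mu(A_j)+Q_{jj}<0$. The diagonal blocks vanish, and the others are $Q_{ji}\int_0^\infty e^{Q_{jj}t}(e^{A_jt})^{[p,d]}\,dt$.

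\subsection{Markov jump linear systems with random mode observation}

Let $r$ be a Markov process on $\{1,\dots,N\}$ with generator $Q$, observed at the times $\tau_k$ of an independent renewal process. Suppose that the closed loop has mode matrix $A_{(i,j)}$ when the current mode is $i$ and the last observed mode is $j$. Define $A_{[m]}$ by $(e^{At})^{[m]}=e^{A_{[m]}t}$, let $e_j$ be the standard unit vectors of $\R^N$, and put
\[
\mathcal B_j=Q^\top\otimes I_{n_m}+\bigoplus_i(A_{(i,j)})_{[m]} .
\]
Ogura and Preciado treat periodic observation. The next corollary allows any distribution of positive finite gaps.

\begin{cor}
For even $m$, the closed loop is exponentially $m$th mean stable if and only if $P(\tau_1>t)\norm{e^{\mathcal B_jt}(e_j\otimes I)}$ decays exponentially for each $j$ and the matrix $\sum_jE[e^{\mathcal B_j\tau_1}(e_je_j^\top\otimes I)]$ is Schur stable.
\end{cor}

\begin{proof}
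Take $\theta_k=r_{\tau_k}$. While the observed mode is held at $j$, the system is a Markov jump linear system. Its moment equation (see Ogura and Preciado 2016, Section 3.3) shows that $E_j[\Phi(t)^{[m]};r_t=i]$ is the $(i,j)$-block of $e^{\mathcal B_jt}$. As at the end of the proof of Theorem~\ref{thm:main}, $E_j\norm{\Phi(t)}^m$ for this system is comparable to $\norm{e^{\mathcal B_jt}(e_j\otimes I)}$. Since $\tau_1$ is independent of $r$, the first condition is (A3) and the displayed matrix is $\cA$.
\end{proof}

\section{Conclusion}

We have characterized the exponential $p$th mean stability of Markov regenerative switched linear systems for all $p>0$ by a condition on the first cycle and the Schur stability of explicit matrices. When $n\ge2$ and $p$ is not an even integer, no fixed matrix of one-cycle averages can replace this sequence.

The size estimates are not matched exactly. For $p<2$ and bounded overshoot, the upper and lower bounds differ by a factor of at most $O(\varepsilon^{-1/(2p)})$. For $p>2$, the rate of Theorem~\ref{thm:fast} is proved for each irreducible and proximal system separately, and we do not know whether it holds uniformly under a bound on the overshoot alone.

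\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18.

Antunes, D., Hespanha, J. P. and Silvestre, C. (2013). Stochastic hybrid systems with renewal transitions: moment analysis with application to networked control systems with delays. \emph{SIAM J. Control Optim.} 51.

Colbrook, M. J. and Stepaniants, G. (2026). Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.

Guivarc'h, Y. and Le Page, \'E. (2016). Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52.

Hennion, H. (1993). Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens. \emph{Proc. Amer. Math. Soc.} 118.

Jungers, R. M. and Protasov, V. Yu. (2011). Fast methods for computing the $p$-radius of matrices. \emph{SIAM J. Sci. Comput.} 33.

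Keller, G. and Liverani, C. (1999). Stability of the spectrum for transfer operators. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 28.

Liu, X., Cheng, P., Liu, X. and Deng, F. (2026). Almost sure and moment exponential stability of regime-switching diffusions with renewal-driven impulses. arXiv:2612.09707.

Mei, W. and Ogura, M. (2018). Kronecker weights for instability analysis of Markov jump linear systems. arXiv:1806.03364.

Morris, I. D. (2016). An inequality for the matrix pressure function and applications. \emph{Adv. Math.} 302.

Morris, I. D. (2019). Fast approximation of the $p$-radius, matrix pressure or generalised Lyapunov exponent for positive and dominated matrices. arXiv:1905.00749.

Newman, D. J. and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser.

Ogura, M. and Martin, C. F. (2014). Stability analysis of positive semi-Markovian jump linear systems with state resets. \emph{SIAM J. Control Optim.} 52.

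Ogura, M. and Martin, C. F. (2015). Stability analysis of linear systems subject to regenerative switchings. \emph{Systems Control Lett.} 75.

Ogura, M. and Preciado, V. M. (2016). Stability of Markov regenerative switched linear systems. \emph{Automatica} 69. arXiv:1501.03474.

Ogura, M., Preciado, V. M. and Jungers, R. M. (2016). Efficient method for computing lower bounds on the $p$-radius of switched linear systems. \emph{Systems Control Lett.} 94. arXiv:1503.03034.

Protasov, V. Yu. (1997). The generalized joint spectral radius. A geometric approach. \emph{Izv. Math.} 61.

Protasov, V. Yu. (2008). Extremal $L_p$-norms of linear operators and self-similar functions. \emph{Linear Algebra Appl.} 428.

Siegel, J. W. and Xu, J. (2021). Sharp lower bounds on the approximation rate of shallow neural networks. arXiv:2106.14997.

Timan, A. F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon.

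Vanneste, J. (2010). Estimating generalized Lyapunov exponents for products of random matrices. \emph{Phys. Rev. E} 81. arXiv:0911.2161.
}

\end{document}
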